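# Limits of Stratum Pruning for Data Valuation in Federated Ridge Regression: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley value based data valuation in federated learning is often accelerated by pruning strata, that is, by training only on dataset combinations of selected sizes. We bound the worst-case error of every such pruning rule from both sides. Our setting is ridge regression with a fixed penalty and $n$ heterogeneous clients. All Hessians lie between $I$ and $\kappa I$, the utility is the expected reduction in test error, and the algorithm sees only utilities. For exact utilities and large $n$, the minimax relative $\ell_1$ error is $\kappa^{\pm O(1)}e^{-\Theta(V)}$, where $V$ is an explicit measure of how well the retained strata cover the range of sizes. For polynomially small error $\varepsilon\le\kappa^{-C}$, keeping the smallest strata therefore requires $\Theta(e^{\pi^2\sqrt\kappa/4}\ln\frac1\varepsilon)$ of them, while the best placement requires $\Theta(\sqrt\kappa\ln\frac1\varepsilon)$. We also show that pruning any fixed band of relative sizes forces constant error once $\kappa\ge C\ln^2n$, even if all other combinations are evaluated exactly. The hard instances have at most $n^2$ features and monotone submodular utilities.

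## I. Introduction

Federated learning (FL) lets data providers train one model without pooling their records. The Shapley value (SV) [1] is the usual rule for dividing the benefit, but computing it takes one training run for each of the $2^n$ dataset combinations.

Stratified approximations group the combinations by size [2], and several methods save time by never visiting some strata. The IPSS algorithm of Wei et al. [3] keeps the smallest sizes, which they call *key combinations*. The $\delta$-Shapley method [4] keeps one band of sizes, and end-layer rules [5] keep the smallest and the largest. The theory of such pruning has two limitations.

*Limitation 1: The guarantee for key combinations assumes identical clients.* The error bound in [3] concerns linear regression with equally sized, identically distributed datasets. In that case symmetry already determines the SV from the utility of the full federation.

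*Limitation 2: Known obstructions are abstract games.* A threshold game can be invisible from the end layers [5]. This does not tell us whether a regularized learner can hide value, or how many strata would reveal it.

We address both limitations for ridge regression with Hessians between $I$ and $\kappa I$, and for algorithms that observe only utilities. Our contributions are as follows.

- We assign to every set of strata a number $V$, its *coverage*. For large $n$, a linear reweighting of the exactly evaluated strata has relative $\ell_1$ error at most $C\kappa^4e^{-cV}$ (Theorem 1).
- We prove that for large $n$ no algorithm using those strata can guarantee error below $c\kappa^{-6}e^{-CV}$, even under diminishing returns (Theorem 2). The main step realizes a prescribed analytic function exactly as the difference between two clients' marginal contributions.
- We prove that pruning a fixed band of relative sizes forces constant error when $\kappa\ge C\ln^2n$. If utilities are accurate to only $b$ bits, then $\kappa\ge C\ln^2(b+2)$ suffices, however large $n$ is (Theorem 3).
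- For polynomially small error and large $n$, we find the number of strata needed by three pruning rules up to absolute constants (Corollary 1). The smallest strata are exponentially worse than the best choice, and adding their complements halves the exponent.

Sec. II states the problem. Sec. III proves the upper bound and Sec. IV the lower bounds. Sec. V compares pruning rules, Sec. VI reviews related work, and Sec. VII concludes.

## II. Problem Statement

Throughout, $n\ge4$, $m=n-2$, $\kappa\ge9$ and $\eta=\kappa^{-1/2}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

### A. Preliminary and Problem Definition

**Definition 1 (FL ridge regression).** Client $i\in N=\{1,\dots,n\}$ holds features $X_i$ and labels $y_i=X_i\theta+\xi_i$. The features may be fixed or jointly random. The vectors $\theta,\xi_i$ are standard Gaussian, independent of each other and of the features. A combination $S$ trains the minimizer of $\|v\|^2+\sum_{i\in S}\|X_iv-y_i\|^2$, which is the posterior mean.

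Put $A_S=\sum_{i\in S}X_i^\top X_i$. For an independent test point with second moment $\Sigma$, the expected reduction in squared test error is

$$U(S)=\mathbb E\,\mathrm{tr}\big[\Sigma A_S(I+A_S)^{-1}\big].$$

We call this a *$\kappa$-instance* if $I+A_N\preceq\kappa I$ almost surely and $U(N)>0$.

The utility $U$ is monotone, so its SV $\phi$ is nonnegative and $\|\phi\|_1=U(N)$.

**Definition 2 (Pruned data valuation).** Let $\mathcal K\subseteq\{1,\dots,n-1\}$ have $k\ge1$ elements. A *$\mathcal K$-algorithm* receives $n$, $\kappa$, $U(N)$ and every $U(S)$ with $|S|\in\mathcal K$, and outputs $\hat\phi$. It may be randomized and computationally unbounded. The minimax error is

$$\mathcal E(\mathcal K)=\inf_{\mathcal K\text{-algorithms}}\ \sup_{\kappa\text{-instances}}\frac{\mathbb E\|\hat\phi-\phi\|_1}{\|\phi\|_1}.$$

**Remarks.** IPSS with cutoff $k^*$ is a $\mathcal K$-algorithm for $\mathcal K=\{1,\dots,k^*+1\}$. Methods that inspect gradients are outside the model. As in [3], the utility is an expected squared error, but we add a ridge penalty that is the same for all combinations. For the relative $\ell_2$ error used in [3], our lower bounds lose only a factor $\sqrt2$, and our upper bound is multiplied by at most $\sqrt n$.

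**Example 1.** Let $\Sigma=I$ and $X_i=e_i^\top$. Then $U(S)=|S|/2$, and truncating the SV sum to sizes at most $k$ has relative error $1-k/n$. Rescaling repairs this example. A lower bound must defeat every such repair.

### B. The Stratum-based Computation Scheme

For $0\le t\le m$, let $D_{ii'}(t)$ be the mean of $U(S\cup\{i\})-U(S\cup\{i'\})$ over the $t$-subsets $S$ of $N\setminus\{i,i'\}$. Write $\bar g$ for the mean of a function $g$ on the grid $\{0,\dots,m\}$. The identity $\phi_i-\phi_{i'}=\bar D_{ii'}$ [6, Lemma 1] gives

$$\phi_i=\frac{U(N)}n+\bar g_i,\qquad g_i(t)=\frac1n\sum_{i'\ne i}D_{ii'}(t).\tag{1}$$

We call $g_i$ the *profile* of client $i$. Its value at $t=s-1$ depends only on stratum $s$.

### C. Coverage of a Set of Strata

**Definition 3 (Coverage).** Put $\zeta_t=\arcsin\sqrt{t/m}$ and $Z_{\mathcal K}=\{\zeta_{s-1}:s\in\mathcal K\}$. The coverage of $\mathcal K$ is

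$$V=\min_{0\le\zeta\le\pi/2}\ \sum_{x\in Z_{\mathcal K}}\exp\Big(-\frac\pi2\sqrt\kappa\,|\zeta-x|\Big).$$

Both bounds use the strip $\Omega_h=\{\zeta:|\mathrm{Im}\,\zeta|<h\}$. The function $\psi_h(\zeta)=\tanh(\pi\zeta/4h)$ maps it conformally onto the unit disc. We write $T_j$ for the Chebyshev polynomials, so that $\cos(2j\zeta_t)=T_j(1-2t/m)$.

## III. Reweighting based Framework

### A. A Unified Estimator for All Pruning Rules

**Main Idea.** Profiles in ridge regression are close to functions that are analytic in a strip of half-width about $\eta$. A retained stratum therefore carries information about the other strata, and this information decays exponentially with distance. We replace the mean in (1) by a weighted sum.

> **Algorithm 1: Reweighted Stratified Estimation**
>
> *Input:* strata $\mathcal K$ and weights $(\omega_s)_{s\in\mathcal K}$.
>
> 1. Evaluate $U(N)$ and all combinations with size in $\mathcal K$.
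> 2. Compute $g_i(s-1)$ for all $i\in N$ and $s\in\mathcal K$.
> 3. Return $\hat\phi_i=U(N)/n+\sum_{s\in\mathcal K}\omega_s\,g_i(s-1)$.

### B. Theoretical Analysis of the Framework

Let $\mathcal P$ be the set of real functions on the grid of the form $\sum_{j\ge0}p_j$, where $p_j$ is a polynomial of degree at most $j$ and $|p_j|\le(j+1)^2e^{-2\eta j}$ on the grid.

**Lemma 1.** *For every $\kappa$-instance and every $\sigma\in\{\pm1\}^n$, we have $\sum_i\sigma_ig_i\in32\sqrt\kappa\,U(N)\,\mathcal P$.*

*Proof.* Put $\rho=\frac{1-\eta}{1+\eta}\le e^{-2\eta}$. The generating function of the $T_j$ gives, for $0\le x\le\kappa-1$,

$$\frac1{1+x}=\eta\Big(1+2\sum_{j\ge1}\rho^j\,T_j\big(1-\tfrac{2x}{\kappa-1}\big)\Big).$$

Substituting $A_S$ gives $U=\sum_jU_j$, where $U_j$ has degree at most $j+1$ in the indicator vector of $S$. Since $|T_j|\le1$ and $A_S\preceq A_N\preceq\kappa A_N(I+A_N)^{-1}$, we have $|U_j|\le2\sqrt\kappa\,\rho^jU(N)$.

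It remains to show that a multilinear $f$ of degree at most $d$ with $|f|\le1$ on the cube has profiles of degree at most $d-1$, with $\sum_i|g_i(t)|\le16d^2$. For a monomial of degree $l\ge1$, each $D_{ii'}(t)$ is $0$ or $\pm\binom t{l-1}/\binom m{l-1}$. This proves the degree bound.

Fix a vertex of the cube and consider the coordinates whose flip increases $f$. Apply Markov's polynomial inequality on the segment that flips all of them. It shows that these increases sum to at most $2d^2$. The same holds for the decreases, so the absolute changes along the edges at one vertex sum to at most $4d^2$.

By the triangle inequality, $\sum_i|g_i(t)|$ is at most $2n$ times the mean absolute change over the edges between levels $t$ and $t+1$. Each lower endpoint meets $n-t$ of these edges and each upper endpoint meets $t+1$. One of these numbers is at least $n/2$, so the mean is at most $8d^2/n$. ∎

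We next use the Coppersmith–Rivlin inequality [7], in the form stated in [8]. There is an absolute $C_0\ge1$ such that a real polynomial of degree $j\le m$ that is bounded by $1$ on $\{0,\dots,m\}$ is bounded by $C_0e^{C_0j^2/m}$ on $[0,m]$.

**Lemma 2.** *Let $n\ge C\kappa^{3/2}k\ln n$. If $g\in\mathcal P$ and $g(s-1)=0$ for all $s\in\mathcal K$, then $\max|g|\le C\kappa^3e^{-cV}$.*

*Proof.* Put $J=\lfloor\eta^2m/C_0\rfloor$ and $h=\eta-\eta^2$. The function $p_j(m\sin^2\zeta)$ is a trigonometric polynomial of degree at most $2j$. By Bernstein's inequality, its modulus on $\Omega_h$ is at most $e^{2hj}$ times its maximum on the real line. For $j\le J$ this is at most $C_0(j+1)^2e^{-\eta^2j}$. These bounds sum to at most $C\kappa^3$.

The tail $e=\sum_{j>J}p_j$ satisfies, on the grid,

$$|e|\le C\kappa^{3/2}\exp(-\eta^3m/C_0)\le C\kappa^{3/2}(3m)^{-2k},$$

by the assumption on $n$. Let $q$ be the polynomial of degree less than $k$ that agrees with the tail at the points $s-1$, $s\in\mathcal K$. These points are distinct integers, and $|m\sin^2\zeta-(s-1)|\le3m$ on $\Omega_h$. Lagrange's formula therefore bounds $|q(m\sin^2\zeta)|$ by $C\kappa^{3/2}(3m)^{-k}$ on $\Omega_h$.

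Thus $G(\zeta)=(q+\sum_{j\le J}p_j)(m\sin^2\zeta)$ is bounded by $C\kappa^3$ on $\Omega_h$ and vanishes on $Z_{\mathcal K}$. Apply the Schwarz lemma once for each zero, and use $\tanh u\le\exp(-2e^{-2u})$ for $u\ge0$. For $\zeta\in[0,\pi/2]$ we get

$$|G(\zeta)|\le C\kappa^3\prod_{x\in Z_{\mathcal K}}|\psi_h(\zeta-x)|\le C\kappa^3\exp\Big(-2\sum_{x\in Z_{\mathcal K}}e^{-\pi|\zeta-x|/2h}\Big).$$

The last sum is at least $cV$, because $1/h\le\sqrt\kappa+3/2$. Finally, $g(t)=G(\zeta_t)+e(t)-q(t)$ and $V\le k$. ∎

**Theorem 1.** *Let $n\ge C\kappa^{3/2}k\ln n$. There are weights, depending only on $n$, $\kappa$ and $\mathcal K$, for which Algorithm 1 with exact utilities satisfies*

$$\|\hat\phi-\phi\|_1\le C\kappa^4e^{-cV}\|\phi\|_1$$

*on every $\kappa$-instance.*

*Proof.* The set $\mathcal P$ is convex, symmetric, bounded and absorbing, so its gauge is a norm. Consider the subspace of functions that vanish at all $s-1$, $s\in\mathcal K$. By Lemma 2, the functional $g\mapsto\bar g$ has norm at most $\delta=C\kappa^3e^{-cV}$ there.

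Extend it by the Hahn–Banach theorem to a functional $\ell$ of norm at most $\delta$. Then $\bar g-\ell(g)$ vanishes on the subspace, so it has the form $\sum_s\omega_sg(s-1)$. With these weights, (1) gives $\phi_i-\hat\phi_i=\ell(g_i)$. Apply Lemma 1 with $\sigma_i$ the sign of $\ell(g_i)$. ∎

**Takeaways.** The combinations that IPSS evaluates in full can be reweighted to give an error that decays exponentially in their maximum size, for large $n$ and arbitrary heterogeneous clients. The guaranteed rate can be extremely small, and the next section shows that this is unavoidable.

## IV. Lower Bounds for Pruned Stratified Sampling

**Main Idea.** We give $m$ ordinary clients whitened Gaussian data in feature blocks of every dimension $r\le m$. Each block is also observed by one of two special clients. The value of that observation follows a learning curve that bends when about $r$ ordinary clients are present. We diagonalize this family of curves exactly. We can then choose the test distribution so that the special clients look identical on all retained strata and differ elsewhere.

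### A. Learning Curves of Whitened Gaussian Data

Let $Q$ be a Haar-distributed $m\times m$ unitary matrix. Let $Q_{t,r}$ be its top left $t\times r$ corner, and put $Y_{t,r}=Q_{t,r}^*Q_{t,r}$. For $F\in C^2[0,1]$ with $F(0)=0$, define

$$M_F(t,r)=\mathbb E\,\mathrm{tr}\,F(Y_{t,r}),\qquad0\le t,r\le m.$$

This function is symmetric in $t,r$ and vanishes when $tr=0$. We write $\Delta$ for the forward difference and $\delta^2$ for the central second difference.

**Lemma 3.** *We have $t(m-t)\,\delta_t^2M_F(t,r)=M_{y(1-y)F''}(t,r)$, where the left side is read as $0$ for $t\in\{0,m\}$. In particular, $M_F$ is concave in $t$ if $F$ is concave.*

*Proof.* For $t\in\{0,m\}$ the matrix $Y_{t,r}$ is $0$ or $I$, so both sides vanish. Let $0<t<m$. By polynomial approximation it suffices to treat $F=y^j$, for which we write $M_j$.

We use three standard facts about Schur functions [9, I.3 and VII.5]. Here $(x)_j$ is the rising factorial.

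- The $j$-th power sum equals $\sum_{u<j}(-1)^us_{(j-u,1^u)}$.
- $\mathbb E\,s_\lambda(AQBQ^*)=s_\lambda(A)s_\lambda(B)/s_\lambda(I)$ when $\lambda$ has at most $m$ rows.
- $s_{(j-u,1^u)}(1^t)=(t-u)_j/(j\,u!\,(j-1-u)!)$.

Take $A$ and $B$ to be coordinate projections of ranks $t$ and $r$. Terms with $u\ge r$ vanish, so

$$M_j=\sum_{u<\min(j,r)}a_{j,u}\,(t-u)_j,\qquad a_{j,u}=\frac{(-1)^u(r-u)_j}{j\,u!\,(j-1-u)!\,(m-u)_j}.$$

The case $j=1$ is immediate. For $j\ge2$ we have $\delta_t^2(t-u)_j=j(j-1)(t-u+1)_{j-2}$, so the claim reads

$$\sum_ua_{j,u}\big[t(m-t)(t-u+1)_{j-2}+(t-u)_j\big]=M_{j-1}.\tag{2}$$

The bracket equals

$$\frac{(j-1-u)(m-u+j-1)}{j-1}\,(t-u)_{j-1}+\frac{u(m-u)}{j-1}\,(t-u+1)_{j-1}.$$

To check this, divide by $(t-u+1)_{j-2}$. Both expressions become affine in $t$, and they agree at $t=u$ and $t=u-j+1$.

Now collect the multiples of $(t-u)_{j-1}$ in (2), for $u<\min(j-1,r)$. The terms $u$ and $u+1$ contribute

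$$\frac{(-1)^u\,[(r-u)_j-(r-u-1)_j]}{j(j-1)\,u!\,(j-2-u)!\,(m-u)_{j-1}}.$$

This also holds when $u+1=r$, since $(0)_j=0$. As $(x)_j-(x-1)_j=j\,(x)_{j-1}$, the coefficient is $a_{j-1,u}$. ∎

On $\{0,\dots,m-1\}$, define the symmetric operator

$$LW(t)=(t+1)(m-1-t)\,[W(t+1)-W(t)]-t(m-t)\,[W(t)-W(t-1)].$$

It sends $t^l$ to $-l(l+1)t^l$ plus lower terms. Its eigenvectors are therefore the orthonormal polynomials $\pi_0,\dots,\pi_{m-1}$ for counting measure, with eigenvalues $-l(l+1)$. These are Hahn polynomials with both parameters zero, and their norm formula [10, Sec. 9.5] reads

$$\pi_l(0)^2=\frac{(2l+1)\,(m-1)!^2}{(m+l)!\,(m-1-l)!}.\tag{3}$$

Let $P_l(y)=\frac1{l!}\frac{d^l}{dy^l}(y(1-y))^l$ be the shifted Legendre polynomials. They are orthogonal on $[0,1]$, with $\int_0^1P_l^2=1/(2l+1)$.

**Lemma 4.** *The $m\times m$ matrix $K_F(t,r)=\Delta_t\Delta_rM_F(t,r)$ equals $\sum_{l<m}\lambda_l(F)\,\pi_l\pi_l^\top$, where $\lambda_l(F)=\int_0^1F'P_l$.*

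*Proof.* By linearity and approximation, we may take $F'=P_l$. Legendre's equation gives $y(1-y)F''=-l(l+1)F$. Applying $\Delta_t\Delta_r$ to Lemma 3 then gives $LK_F=-l(l+1)K_F$.

Since $K_F$ is symmetric, it is zero for $l\ge m$ and a multiple of $\pi_l\pi_l^\top$ for $l<m$. In the second case, $\Pr(|Q_{11}|^2>y)=(1-y)^{m-1}$ and $l$ integrations by parts give

$$K_F(0,0)=\int_0^1P_l(y)(1-y)^{m-1}dy=\frac{(m-1)!^2}{(m+l)!\,(m-1-l)!}.$$

By (3), the multiple is $1/(2l+1)$. ∎

### B. Hiding an Analytic Function Between Two Clients

For a real cosine series $H(\zeta)=\sum_{j\ge0}c_j\cos2j\zeta$, put

$$\|H\|_*=\sum_{j\ge0}(j+1)^4e^{2(\eta+\eta^2)j}|c_j|,\qquad\bar H=\frac1{m+1}\sum_{t=0}^mH(\zeta_t).$$

**Lemma 5.** *Suppose $\|H\|_*<\infty$ and $\bar H>0$. There are two $\kappa$-instances with at most $n^2$ features and monotone submodular utilities $U,U'$ such that:*

1. *$U(S)-U'(S)=(\mathbf 1[n-1\in S]-\mathbf 1[n\in S])\,H(\zeta_t)$, where $t=|S\cap\{1,\dots,m\}|$;*
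2. *$U(N)=U'(N)\le64\|H\|_*$;*
3. *$\phi-\phi'=\bar H\,(e_{n-1}-e_n)$.*

*Proof.* *Construction.* Put $\beta=\kappa-2$ and let $w_0,\dots,w_m$ be real weights, chosen below. All Gram matrices and $\Sigma$ are block diagonal.

For $1\le r\le m$, block $r$ is $\mathbb C^r=\mathbb R^{2r}$, with test second moment $|w_r|I/2$. In this block, client $i\le m$ holds $\sqrt\beta$ times the first $r$ entries of row $i$ of $Q$, written as two real samples. Block $0$ is one real feature with test second moment $|w_0|$, and these clients have no data in it.

The *owner* of block $r\ge0$ is client $n-1$ if $w_r\ge0$, and client $n$ otherwise. The owner has Gram matrix $I$ in the block, and the other special client has no data there. Thus $I+A_N\preceq\kappa I$. This defines $U$. To obtain $U'$, exchange the datasets of the two special clients.

Put $F_\beta(y)=\beta y/(1+\beta y)$ and $F=F_\beta-\frac12F_{\beta/2}$. The rows of $Q$ are exchangeable, so block $r\ge1$ contributes

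$$|w_r|\,M_{F_\beta}(t,r)\ \text{ without its owner},\qquad|w_r|\big(\tfrac r2+\tfrac12M_{F_{\beta/2}}(t,r)\big)\ \text{ with it}.$$

Both expressions are concave in $t$ by Lemma 3. The owner's marginal contribution is $|w_r|(r/2-M_F(t,r))$. It is nonincreasing in $t$, because $F$ is increasing and $Y_{t,r}\preceq Y_{t+1,r}$. Block $0$ is additive. Hence $U$ and $U'$ are submodular.

Property 1 holds provided that, for $0\le t\le m$,

$$H(\zeta_t)=\frac{w_0}2+\sum_{r=1}^mw_r\Big(\frac r2-M_F(t,r)\Big).$$

Put $W(u)=\sum_{r>u}w_r$ for $0\le u<m$. Taking differences in $t$, this condition is equivalent to

$$K_FW=-\Delta_tH(\zeta_t),\qquad w_0=2H(0)-\sum_{r\ge1}rw_r.\tag{4}$$

*Inverting $K_F$.* Let $f_\beta(y)=(1-y)F_\beta(y)$. Integrate by parts $l$ times, then substitute $y\mapsto(1-y)/(1+\beta y)$, which preserves $f_\beta$. This gives

$$\lambda_l(F_\beta)=(l+1)\int_0^1\frac{\beta f_\beta(y)^l}{(1+\beta y)^2}\,dy=\frac\beta{1+\beta}\,(l+1)\int_0^1f_\beta^l.$$

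The right side increases with $\beta$, so $\lambda_l(F)\ge\frac12\lambda_l(F_\beta)$.

The function $f_\beta=(1+1/\beta)F_\beta-y$ is concave and vanishes at $0$ and $1$. Comparison with a tent function gives $(l+1)\int f_\beta^l\ge(\max f_\beta)^l$. The maximum is $\frac{1-x}{1+x}=e^{-2\,\mathrm{artanh}\,x}$ with $x=(\kappa-1)^{-1/2}$. Since $\eta\le1/3$,

$$\mathrm{artanh}\,x\le\frac x{1-x^2}\le\frac\eta{1-2\eta^2}\le\eta+\eta^2.$$

We conclude that

$$\lambda_l(F)\ge\tfrac14e^{-2(\eta+\eta^2)l}.\tag{5}$$

By Lemma 4, the system (4) has a unique solution, and it is linear in $H$.

*Bounding the weights.* For $1\le r<m$, telescoping gives $\sum_{u=r}^{m-1}LW(u)=r(m-r)w_r$. By Cauchy–Schwarz, $r|w_r|\le\|LW\|_2/\sqrt{m-r}$, and so $\sum_{r<m}r|w_r|\le2\sqrt m\,\|LW\|_2$. The identity $\sum_{r=1}^mrw_r=\sum_uW(u)$ then bounds the term $r=m$. Altogether,

$$\sum_{r=1}^mr|w_r|\le\sqrt m\,\big(\|W\|_2+4\|LW\|_2\big).$$

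Consider $H=\cos2j\zeta$. The vector $\Delta_tT_j(1-2t/m)$ lies in the span of the $\pi_l$ with $l<j$. Its entries are at most $2j^2/m$ in modulus, since $|T_j'|\le j^2$. By (5),

$$\sqrt m\,\|W\|_2\le8j^2e^{2(\eta+\eta^2)j},\qquad\|LW\|_2\le j(j-1)\|W\|_2.$$

Thus $\sum_rr|w_r|\le32j^4e^{2(\eta+\eta^2)j}$. For general $H$, linearity gives

$$U(N)\le|w_0|+\sum_rr|w_r|\le2|H(0)|+2\sum_rr|w_r|\le64\|H\|_*.$$

Finally, $D_{n-1,n}(t)=H(\zeta_t)$ for $U$, so $\phi_{n-1}-\phi_n=\bar H$. Exchanging the two datasets exchanges these two values and fixes the others. This is property 3. ∎

Suppose $H$ vanishes on $Z_{\mathcal K}$. A combination with exactly one special client has size $t+1$, so a $\mathcal K$-algorithm receives the same input on both instances. The triangle inequality gives

$$\mathcal E(\mathcal K)\ge\frac{\bar H}{64\|H\|_*}.\tag{6}$$

Since $\|\phi\|_2\le U(N)$, the same bound divided by $\sqrt2$ holds for relative $\ell_2$ error.

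### C. Theoretical Analysis of Pruned Algorithms

For a finite multiset $Z\subset[0,\pi/2]$ and $0<h\le1$, define

$$B(\zeta)=\prod_{x\in Z}\ \prod_{x'\in\pm x+\pi\mathbb Z}\psi_h(\zeta-x')^2.$$

The product converges locally uniformly on $\Omega_h$. It is even, $\pi$-periodic, bounded by $1$, nonnegative on the real line and zero on $Z$. We need two elementary facts.

*(a)* If an even, $\pi$-periodic holomorphic function is bounded by $M$ on $\Omega_h$, its cosine coefficients satisfy $|c_j|\le2Me^{-2hj}$. This follows by shifting the line of integration.

*(b)* For $\zeta,x\in[0,\pi/2]$, we have $\sum_{x'\in\pm x+\pi\mathbb Z}e^{-\pi|\zeta-x'|/2h}\le Ce^{-\pi|\zeta-x|/2h}$. Indeed, the points $x'$ form two progressions of step $\pi$, and none is closer to $\zeta$ than $x$.

**Theorem 2.** *If $n\ge C\kappa k$, then $\mathcal E(\mathcal K)\ge c\kappa^{-6}e^{-CV}$. This holds already for instances with at most $n^2$ features and monotone submodular utilities.*

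*Proof.* Take $H=B$ with $Z=Z_{\mathcal K}$ and $h=\eta+2\eta^2$. By (a),

$$\|B\|_*\le2\sum_j(j+1)^4e^{-2\eta^2j}\le C\kappa^5.$$

Let $\zeta^*$ attain the minimum in Definition 3, and let $\mathcal I\subset[0,\pi/2]$ be an interval of length $\eta$ containing it. For every real $x'$,

$$\frac1\eta\int_{\mathcal I}-\ln|\psi_h(\zeta-x')|\,d\zeta\le Ce^{-\pi|\zeta^*-x'|/2h}.$$

For $|\zeta^*-x'|\le2h$ this follows from $\int_{\mathbb R}-\ln|\psi_h|\le Ch$. Otherwise it follows from $-\ln\tanh u\le Ce^{-2u}$ for $u\ge\pi/4$.

Sum over all zeros, using (b) and $1/h\ge\sqrt\kappa-2$. The mean of $-\ln B$ on $\mathcal I$ is then at most $C_1V$ for an absolute $C_1$. Hence the set $\Gamma=\{\zeta\in\mathcal I:B(\zeta)\ge e^{-2C_1V}\}$ has measure at least $\eta/2$.

The function $\ln\tanh u$ is concave for $u>0$, so $\ln B$ is concave between consecutive zeros. Thus $\Gamma$ is a union of at most $k+1$ intervals. Its image under $\sin^2$ has measure $\int_\Gamma\sin2\zeta\,d\zeta\ge c\eta^2$, and so contains at least $c\eta^2m-k-1\ge c\eta^2m/2$ of the points $t/m$. Therefore $\bar B\ge c\kappa^{-1}e^{-2C_1V}$, and (6) completes the proof. ∎

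When a whole band is pruned, we can remove the factor $\kappa^{-6}$ and allow any number of retained strata.

**Theorem 3.** *Fix $0\le\alpha<\alpha'\le1$. There are $c,C>0$, depending only on $\alpha,\alpha'$, with the following property. Let $n\ge C$, and let $\mathcal K$ contain no size in $(\alpha n,\alpha'n)$. Then every $\mathcal K$-algorithm has worst-case expected relative error at least $c$, in $\ell_1$ and in $\ell_2$, in each of two cases:*

1. *utilities are exact and $\kappa\ge C\ln^2(k+2)$;*
2. *utilities have adversarial errors of at most $2^{-b}U(N)$, for an integer $b\ge1$, and $\kappa\ge C\ln^2(b+2)$.*

*The hard instances have at most $n^2$ features and monotone submodular utilities.*

*Proof.* Constants in this proof may depend on the band, and we may assume that $n$ and $\kappa$ are large. Choose $z$ and $\tau>0$ with

$$[z-3\tau,z+3\tau]\subset(\arcsin\sqrt\alpha,\ \arcsin\sqrt{\alpha'}).$$

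Then $Z_{\mathcal K}$ lies in $\Lambda=\{x\in[0,\pi/2]:|x-z|\ge3\tau\}$. Let $Z$ be any multiset in $\Lambda$ with $|Z|\le e^{\tau\sqrt\kappa/2}$, and form $B$ with $h=2\eta$.

Fix a smooth, even, $\pi$-periodic function $G_0$ with values in $[0,1]$. On $[0,\pi/2]$, let it equal $1$ for $|\zeta-z|\le\tau/2$ and $0$ for $|\zeta-z|\ge\tau$. Let $G$ be its convolution with the Gaussian density of variance $\eta^2$.

Convolution multiplies the $j$-th cosine coefficient by $e^{-2\eta^2j^2}$. Since $2(\eta+\eta^2)j-2\eta^2j^2\le2$ and $G_0$ is smooth, we have $\|G\|_*\le C$. The function $G$ is entire, and the form of the Gaussian kernel gives $|G(x+iy)|\le e^2G(x)$ for $|y|<h$.

We now bound $R=G(1-B)$ on $\Omega_h$. By symmetry, we may assume that the real part $x$ of the argument lies in $[0,\pi/2]$.

- If $|x-z|\ge2\tau$, then $G(x)\le2e^{-\tau^2\kappa/2}$ and $|1-B|\le2$.
- Otherwise every zero of $B$ is at distance at least $\tau$ from $x$. We use $|1-\prod u_i|\le\sum|1-u_i|$ for $|u_i|\le1$, and $|1-\tanh^2u|\le\sinh^{-2}(\mathrm{Re}\,u)$. With (b), these give $|1-B|\le C|Z|e^{-\pi\tau\sqrt\kappa/4}$.

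In both cases $|R|\le Ce^{-\tau\sqrt\kappa/4}$. By (a), $\|R\|_*\le C\kappa^{5/2}e^{-\tau\sqrt\kappa/4}\le C$.

So $H=GB=G-R$ has $\|H\|_*\le C$. It is nonnegative on the real line, and at least $1/2$ within $\tau/4$ of $z$. Hence $\bar H\ge c_1>0$, where $c_1$ depends only on the band.

In case 1, take $Z=Z_{\mathcal K}$ and apply (6).

In case 2, fix an integer $b_0\ge0$ with $2^{-b_0}\le c_1$. Let $Z$ be an $h$-net of $\Lambda$ with $O(\sqrt\kappa)$ points, each repeated $b+b_0$ times. The assumption on $\kappa$ gives $|Z|\le e^{\tau\sqrt\kappa/2}$. On $\Lambda$,

$$0\le H\le(\tanh\tfrac\pi4)^{2(b+b_0)}\le2^{-b}c_1\le2^{-b}U(N),$$

because $U(N)\ge\phi_{n-1}\ge\bar H$. The values of $U$ on the retained strata are therefore valid answers for both instances of Lemma 5, and the argument for (6) applies. ∎

## V. Comparison of Pruning Rules

We compare the strata used by IPSS, the same strata together with their complements, and an unrestricted choice. The second rule arises when small combinations are evaluated with the complementary-contribution scheme [11], and in the end-layer rules of [5].

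**Table I. Number of strata necessary and sufficient for error $\varepsilon$.**

| Retained strata | Number of strata |
|---|---|
| The smallest sizes | $\Theta\big(e^{\pi^2\sqrt\kappa/4}\ln(1/\varepsilon)\big)$ |
| The smallest sizes and their complements | $\Theta\big(e^{\pi^2\sqrt\kappa/8}\ln(1/\varepsilon)\big)$ |
| The best choice | $\Theta\big(\sqrt\kappa\,\ln(1/\varepsilon)\big)$ |

**Corollary 1.** *Let $0<\varepsilon\le\kappa^{-C}$, and let $n$ be sufficiently large in terms of $\kappa$ and $\varepsilon$. For each rule, the least $k$ with $\mathcal E(\mathcal K)\le\varepsilon$ is as in Table I, with absolute implied constants.*

*Proof.* Only values of $k$ bounded in terms of $\kappa$ and $\varepsilon$ matter, so Theorems 1 and 2 apply. They show that $V\ge C\ln(1/\varepsilon)$ is sufficient and $V\ge c\ln(1/\varepsilon)$ is necessary.

For the first rule and large $n$, we have $Z_{\mathcal K}\subset[0,\eta]$. All distances are at most $\pi/2$, and those from $\zeta=\pi/2$ are at least $\pi/2-\eta$. Hence $V=\Theta(ke^{-\pi^2\sqrt\kappa/4})$.

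For the second rule, half of the points lie within $\eta$ of each end. Every $\zeta$ is within $\pi/4$ of one of these halves, and $\zeta=\pi/4$ is at distance at least $\pi/4-\eta$ from all points. Hence $V=\Theta(ke^{-\pi^2\sqrt\kappa/8})$.

For any $\mathcal K$, averaging over $\zeta$ gives $V\le8k/(\pi^2\sqrt\kappa)$. Conversely, let $k\ge C\sqrt\kappa$, and take the strata whose angles are nearest to $k$ equally spaced points of $[0,\pi/2]$. They are distinct for large $n$, and every $\zeta$ has at least $ck\eta$ of them within distance $\eta$. Hence $V\ge ck/\sqrt\kappa$. ∎

**Sharpness of the $\ln^2n$ Threshold.** Since $k<n$, Theorem 3 gives constant error for $\kappa\ge C\ln^2n$, even when every stratum outside the band is retained. Now let $\kappa\le c\ln^2n$ with $c$ small. The first $\lceil\sqrt n\rceil$ strata have $V\ge\sqrt n\,e^{-\pi^2\sqrt\kappa/4}\ge n^{1/4}$, so Theorem 1 gives error $e^{-\Omega(n^{1/4})}$. For every band with $\alpha>0$, the order $\ln^2n$ is therefore optimal.

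## VI. Related Work

### A. Shapley Value Based Data Valuation

The closest work is that of Wei et al. [3], from which we take the question of pruning strata in FL regression. Our lower bounds do not contradict their theorem for identical clients. They show that monotonicity and diminishing returns cannot by themselves justify key combinations, even when all but two clients are exchangeable.

Watson et al. [4] use stability to bound the number of samples needed within a stratum. Uribarri and Matakos [5] prove evaluation lower bounds for exact values of games of bounded interaction order, and note that end layers miss threshold games. Our bounds concern approximation, cover arbitrary sets of strata, and use utilities produced by a regularized learner. Mohammadi et al. [12] obtain upper bounds for product games from quadrature of analytic integrands.

### B. Extrapolation and Random Matrices

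Linial and Nisan [13] study the recovery of the size of a union from its small intersections, a close relative of our first pruning rule. Wang and Xu [14] find a sharp stability exponent for extrapolating the population bias of ridge regression in the penalty. They too realize an analytic function as a difference of two curves. Their obstruction needs noisy observations, whereas the instances of Theorem 2 agree exactly on all retained strata.

Extremal Blaschke products and the Hahn–Banach route to linear estimators are classical in optimal recovery [15], [16]. Bounding influences by Markov-type inequalities, as in Lemma 1, follows [17]. Lemmas 3 and 4 concern the Jacobi unitary ensemble, whose moments were linked to hypergeometric orthogonal polynomials by Cunden et al. [18]. We prove the two identities in the form we need and claim no priority for them.

## VII. Conclusion

For ridge regression with many heterogeneous clients, one explicit quantity governs the minimax error of every rule that prunes strata. Reweighting attains that error up to powers of $\kappa$ and a constant in the exponent. In the worst case, at polynomially small error, key combinations need a number of strata exponential in $\sqrt\kappa$, while well-spread sizes need only $O(\sqrt\kappa\ln(1/\varepsilon))$.

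These results count strata rather than training runs. The upper bound evaluates each retained stratum completely and exactly, and the hard instances are high dimensional. The optimal number of training runs, and the case of a bounded number of features, are not settled here.
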